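# Exact Conditions and Finite-Window Error Bounds for Belief Propagation with Interspike-Interval Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Interspike intervals (ISIs) can serve as random samples of the messages of Belief Propagation (BP). Steimer and Douglas (2013) built a spiking processor on this idea. They proved a weak law of large numbers for it, assuming a bounded factor and two independent, well-behaved renewal inputs. Here we strengthen that law in three ways.

First, consider any number of independent renewal inputs that have ISI densities and start at a spike. The law holds for all integrable factors if and only if each truncated mean ISI varies slowly. It holds almost surely if and only if each mean ISI is finite. Second, when these inputs are stationary, we determine the worst-case mean square error in a finite window, provided an explicit window parameter is at most 1/2. The upper and lower bounds agree up to absolute constants, whatever the number of inputs.

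Third, we treat whole networks, whose spike trains need be neither renewal nor independent. We assume strictly positive Lipschitz factors of bounded degree on a compact range of positive ISIs. Every processor with window length $W$ then follows a time-averaged BP update with error $O(W^{-1/2})$. On trees, and on loopy graphs satisfying a contraction condition, the root mean square distance to the BP messages is $O(W^{-1/2})$ at every time after a transient. Along a chain, the bound is independent of the chain's length.

## 1 Introduction

A nervous system has to draw conclusions from the few spikes that arrive within a limited time. Since the interval between two spikes is an analog quantity, each spike can carry one sample of an analog variable. Steimer and Douglas (2013) turned this observation into a processor for BP. At every incoming spike, the processor evaluates a factor at the most recent ISIs of its inputs. It sums these values over a sliding window and uses the sum to control its own firing.

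The mathematical basis of this design is their proposition 4.1, by which the relative error of the sum vanishes in probability as the window grows. The proposition concerns a bounded factor and two independent renewal trains with finite mean ISIs. It also requires a summability condition, which is verified for ISIs bounded away from zero and infinity.

This leaves three questions. Which ISI distributions can the processor handle? How long must the window be? And does a network of processors compute BP? The proposition does not answer the last question even for a chain, because the output of a processor is in general not a renewal train. On a loopy graph the inputs of a processor are also dependent.

Later work on spiking BP has produced hardware (Chien, 2018) and other message codes (Adamiat, Kouw, & de Vries, 2025; Adamiat, Wang, Kouw, & de Vries, 2026). Error bounds exist for sample-based versions of BP that draw a prescribed number of independent samples (Ihler & McAllester, 2009; Noorshams & Wainwright, 2013). They do not apply to the ISI code, where the value of each sample also determines when it arrives and so how the other samples are weighted. To our knowledge, the original proposition has remained the only convergence theorem for this processor.

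In this paper we answer the first two questions for independent renewal inputs with ISI densities. We give necessary and sufficient conditions for convergence, and matching upper and lower error bounds for stationary inputs. We answer the third question for positive Lipschitz factors on a compact ISI range, on trees and on loopy graphs where BP is contractive.

Section 1.1 fixes notation. Section 2 presents the results, first for one processor and then for networks. Section 3 discusses their scope and their relation to earlier work. All proofs are in the Materials and Methods (section 4).

### 1.1 Basics of the ISI Processor

A processor computes one outgoing message of a node in a Forney Factor Graph (FFG). It receives $d\ge1$ spike trains $N_1,\dots,N_d$. We write $N_j(T)$ for the number of spikes of train $j$ in $(0,T]$, and $n(T):=\sum_jN_j(T)$.

The *label* $L_j(t)$ is the last ISI that train $j$ has completed at or before time $t$. With $L:=(L_1,\dots,L_d)$, the summed function spikes of a real Borel function $f$ are

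$$S_f(T):=\sum_{i=1}^dS^i_f(T),\qquad S_f^i(T):=\sum_{t\in N_i\cap(0,T]}f(L(t)).\tag{1}$$

In sections 2.1 and 2.2 the trains are independent renewal processes with ISI densities $m_1,\dots,m_d$ on $(0,\infty)$. Let $X_1,\dots,X_d$ be independent variables with these densities, and put $\mathbb E[f]:=\mathbb E[f(X_1,\dots,X_d)]$. If $f$ is a factor with its output argument fixed at $z$, then $\mathbb E[f]$ is the unnormalized sum-product message at $z$. The conclusion of Steimer and Douglas is that, in probability,

$$\frac{S_f(T)}{\mathbb E[n(T)]}\longrightarrow\mathbb E[f]\qquad(T\to\infty).\tag{2}$$

We use two initial conditions. In a *cold start*, every train fires at time 0, and $f(L(t))$ counts as zero until all labels exist. *Stationary* trains run on the whole real line, which requires finite mean ISIs. Throughout, $x\wedge y:=\min(x,y)$.

## 2 Results

### 2.1 Exact Conditions for Convergence

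The first result identifies the ISI densities for which equation 2 is true.

**Proposition 2.1.** *Consider independent renewal trains with ISI densities and a cold start.*

*(a) Equation 2 holds in probability for every $f$ with $\mathbb E|f|<\infty$ if and only if*

$$\lim_{T\to\infty}\frac{T\,P(X_j>T)}{\mathbb E[X_j\wedge T]}=0\qquad\text{for every }j.\tag{3}$$

*(b) It holds almost surely for every such $f$ if and only if $\mathbb E[X_j]<\infty$ for every $j$.*

*Both conditions remain necessary if convergence is required only for bounded $f\ge0$.*

Condition 3 says that the truncated mean $\mathbb E[X_j\wedge T]$ varies slowly in $T$. Every density with finite mean satisfies it, including the exponential, gamma and log-normal densities commonly fitted to cortical data. If the inputs have tail $P(X_j>x)=1/x$ for $x\ge1$, the weak law holds and the strong law fails. A single input with tail $x^{-\alpha}$, $0<\alpha<1$, destroys both.

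### 2.2 The Error in a Finite Window

Now let the trains be stationary, with rates $r_j:=1/\mathbb E[X_j]$ and total rate $r:=\sum_jr_j$. For a window of length $W$ define

$$\rho_j:=\frac{\mathbb E[X_j\,(X_j\wedge W)]}{W\,\mathbb E[X_j]},\qquad\rho:=\max_j\rho_j.\tag{4}$$

Thus $\rho_j$ is the mean length of the ISI covering a fixed time, capped at $W$ and measured in units of $W$.

**Proposition 2.2.** *Consider independent stationary renewal trains with ISI densities. For every integrable $f$ and every $W>0$, we have $\mathbb E[S_f(W)]=rW\,\mathbb E[f]$. If $\rho<1$ and $\mathbb E[f^2]<\infty$, then*

$$\mathrm{Var}\left[\frac{S_f(W)}{rW}\right]\le\frac{7\rho}{(1-\rho)^2}\,\mathbb E[f^2].\tag{5}$$

*Conversely, for all such trains and every $W>0$, there is an indicator function $f$ with $\mathbb E[f]=1/2$ and*

$$\mathrm{Var}\left[\frac{S_f(W)}{rW}\right]\ge\frac{\rho}{13}\,\mathbb E[f^2].\tag{6}$$

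For $\rho\le1/2$, the largest mean square error over all $f$ with $\mathbb E[f^2]=1$ therefore lies between $\rho/13$ and $28\rho$. This holds for each choice of ISI densities and for any number of inputs. The worst input alone sets the order of this error, and the other inputs cannot compensate for it by firing faster.

If $X_j$ has a finite coefficient of variation $\mathrm{CV}_j$, then

$$\rho_j\le\frac{1+\mathrm{CV}_j^2}{r_jW},$$

and the two sides are asymptotically equal as $W\to\infty$. If instead $P(X_j>x)\sim cx^{-\alpha}$ with $1<\alpha<2$, then $\rho_j$ has the larger order $W^{1-\alpha}$.

### 2.3 Networks of Processors

Correct ISI histograms are not enough for processors to be connected. In a stationary train with correlated ISIs, the label seen at a fixed time is weighted by the length of the following ISI, which can bias the sum in equation 1. We therefore analyze the network dynamics directly.

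#### 2.3.1 Description of the Network

Take a finite FFG with variables in $D=[a,b]$, where $0<a<b$. Each directed edge carries a processor $e$. It has a set $I(e)$ of at most $d$ input processors and a factor $f_e(x,z)$, where $x\in D^{I(e)}$ and $z\in D$. A processor without inputs is a *leaf*. We assume that

$$0<\kappa\le f_e\le1,\qquad f_e\text{ is }\Lambda\text{-Lipschitz in each argument}.\tag{7}$$

After rescaling, this covers Gaussian mixtures restricted to $D$. For a family $q$ of densities, the sum-product update is

$$\Phi_e[q](z):=\int f_e(x,z)\prod_{j\in I(e)}q_j(x_j)\,\mathrm dx.$$

A *BP fixed point* is a family $m$ of densities with $m_e\propto\Phi_e[m]$ for all $e$.

Let $\mathcal A_e(t)$ be the input spikes of $e$ in $(t-W,t]$, counted with multiplicity. The current message of $e$ is

$$p_e(z,t):=\frac{S_e(z,t)}{\int_DS_e(y,t)\,\mathrm dy},\qquad S_e(z,t):=\sum_{u\in\mathcal A_e(t)}f_e(L(u),z),\tag{8}$$

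where $L$ collects the labels of the inputs. For a leaf, $p_e\propto f_e$. We set $p_e=0$ outside $D$.

After a spike at time $t_0$, the processor fires with the hazard prescribed by Steimer and Douglas,

$$h_e(t)=\frac{p_e(t-t_0,t)}{1-\int_{t_0}^tp_e(u-t_0,u)\,\mathrm du}.\tag{9}$$

Because $p_e$ changes with time, the integral may fail to reach 1. We force a spike at $t_0+b$ if none has occurred. The original simulations also force a spike, with a later deadline.

Equivalently, each processor draws an independent uniform threshold in $(0,1)$ at each of its spikes. It fires again when the integral in equation 9 reaches the threshold, or at the deadline if that comes first. The network starts from any fixed past whose ISIs lie in $D$ and in which every train fires at time 0.

#### 2.3.2 Accuracy of the Network

We compare positive functions on $D$ by Hilbert's projective distance

$$\delta(q,q'):=\sup_D\log(q/q')-\inf_D\log(q/q'),$$

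which ignores normalization. For two densities it bounds $|\log(q/q')|$ everywhere.

Define a matrix $\Gamma$, indexed by the processors that are not leaves. Put $\Gamma_{ej}:=0$ for $j\notin I(e)$, and otherwise

$$\Gamma_{ej}:=\tanh\frac{\Delta_{ej}}4,\qquad\Delta_{ej}:=\sup\log\frac{f_e(x,y,z)\,f_e(x',y',z')}{f_e(x',y,z)\,f_e(x,y',z')}.\tag{10}$$

Here $x,x'$ range over the values of input $j$, $y,y'$ over those of the other inputs, and $z,z'$ over $D$. Matrices of this type control the convergence of exact BP (Mooij & Kappen, 2007). Let $\mathbf 1$ be the vector of ones.

**Proposition 2.3.** *For the network of section 2.3.1 there are constants $C,c>0$, depending only on $a,b,d,\kappa,\Lambda$, such that the following holds for all $W\ge b$, all $t\ge W$ and every processor $e$ that is not a leaf.*

*(a) Define the distance to the time-averaged BP update by*

$$\eta_e(t):=\delta\Big(p_e(\cdot,t),\ \sum_{u\in\mathcal A_e(t)}\Phi_e[p(\cdot,u)]\Big).$$

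*Then, for all $\varepsilon>0$,*

$$P\Big(\sup_{t\le t'\le t+W}\eta_e(t')>\varepsilon\Big)\le C\exp(-cW\varepsilon^2).\tag{11}$$

*(b) If $m$ is a BP fixed point and $K:=\lfloor t/W\rfloor$, then*

$$\mathbb E\big[\delta(p_e(\cdot,t),m_e)^2\big]^{1/2}\le\frac C{\sqrt W}\sum_{k=0}^{K-1}\sqrt{k+1}\,(\Gamma^k\mathbf 1)_e+C\,(\Gamma^K\mathbf 1)_e.\tag{12}$$

Part (a) holds on every graph, whether or not BP converges there. Part (b) has the following consequences.

- **Trees.** The matrix $\Gamma$ is nilpotent and $m$ consists of the exact messages. After a fixed number of windows, the error is $O(W^{-1/2})$ at every later time. The number of windows and the constant depend on the tree.
- **Loopy graphs.** If $\Gamma$ has spectral radius below 1, the fixed point exists and is unique, by equation 21 below and the contraction principle. The error is $O(W^{-1/2})$ after $O(\log W)$ windows. If all row sums of $\Gamma$ are at most $\theta<1$, the error is at most
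$$C(1-\theta)^{-3/2}W^{-1/2}+C\theta^K,\tag{13}$$
whatever the size of the graph.
- **Chains.** Suppose the side inputs of a chain are leaves. Each message along the chain then has at most one other input. Since $\Delta_{ej}\le2\log(1/\kappa)$, bound 13 holds for these messages with $\theta=(1-\kappa)/(1+\kappa)$, for any length of the chain.

These bounds extend to beliefs. Let $B$ be the normalized product of the two current messages on an edge, and let $B^*$ be the corresponding product of fixed-point messages. Then $\delta(B,B^*)$ is at most the sum of the two message errors. Hoeffding's lemma, applied to $\log(B^*/B)$ under $B$, gives $\mathrm{KL}(B\|B^*)\le\delta(B,B^*)^2/8$. In the three cases above, the expected Kullback-Leibler divergence is therefore $O(1/W)$ after the transient.

## 3 Discussion

Propositions 2.1 and 2.2 show that a single processor with renewal inputs is limited by long silences in those inputs. Proposition 2.3 shows that, under assumption 7, the correlations generated inside a network leave the Monte Carlo rate $W^{-1/2}$ intact.

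### 3.1 Scope of the Results

All results concern the abstract processor. A trained reservoir implementation adds approximation errors that we do not estimate. Steimer and Douglas saw no accumulation of errors in a simulated chain of ten reservoir stages, but could not exclude it in general. Bound 13 excludes unbounded accumulation for chains of abstract processors that satisfy assumption 7.

The constants in proposition 2.2 are explicit. Those in proposition 2.3 deteriorate as $\kappa\to0$, so they are large for sharply peaked factors, and exact equality constraints are not covered. On loopy graphs, the network approximates the BP beliefs, which may differ from the true marginals.

### 3.2 Comparison With Other Approaches

Superposed renewal processes have been studied by Palm and Markov renewal methods (Berbee, 1984; Lam, 1993; Alsmeyer, 1996). The sufficiency of finite means in proposition 2.1(b) follows from standard ergodic arguments. Condition 3 is the classical criterion for relative stability of one random walk (Feller, 1971). The additional content of proposition 2.1 is that this criterion suffices when trains sample each other's labels, and that no input can be exempted from either condition.

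Variance calculations for Monte Carlo methods that reuse coordinates appear in Kahalé (2020) and in Kuntz, Crucinio, and Johansen (2022). Like the latter, we use an orthogonal decomposition going back to Hoeffding (1948). In those methods the sampling schedule is independent of the sampled values, whereas here the values are the schedule.

The closest counterparts of proposition 2.3 are the guarantees for particle BP (Ihler & McAllester, 2009) and for stochastic message passing on trees and contractive graphs (Noorshams & Wainwright, 2013). Our way of propagating errors through the graph is that of Ihler, Fisher, and Willsky (2005) and Mooij and Kappen (2007). The new step is part (a), which bounds the errors produced by the spiking dynamics. Its proof freezes slowly changing quantities, as is usual in stochastic approximation (Benveniste, Métivier, & Priouret, 1990). No mixing estimate is needed, because the labels of a frozen train have exactly the right law after time $2b$.

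## 4 Materials and Methods

Section 4.1 lists the known results that we use. Each later section proves one proposition and then supplies the lemmas needed in its proof.

### 4.1 Notation and Known Results

For one renewal train we drop the index $j$. In a cold start, its ISIs are $\xi_1,\xi_2,\dots$ and its spike times are $t_k:=\xi_1+\dots+\xi_k$, with $t_0=0$. Put

$$\bar F(x):=P(X>x),\qquad\ell(x):=\mathbb E[X\wedge x],\qquad U(x):=\sum_{k\ge0}P(t_k\le x).$$

**Renewal bounds.** For $x>0$,

$$\frac x{\ell(x)}\le U(x)\le\frac{2x}{\ell(x)}\tag{14}$$

(Erickson, 1973). For any positive ISI variable with finite second moment, $U(x)\le x/\mathbb E[X]+\mathbb E[X^2]/\mathbb E[X]^2$ for $x\ge0$ (Lorden, 1970).

**Relative stability.** Condition 3 is equivalent to slow variation of $\ell$. It implies $U(T)\sim T/\ell(T)$ and $N(T)/U(T)\to1$ in probability (Bingham, Goldie, & Teugels, 1987, section 8.8).

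**Coupling.** If the ISIs have a density and a finite mean, a cold-start train and a stationary train can be coupled so that their spikes agree after an almost surely finite time (Asmussen, 2003, section VII.2).

**Palm formula.** For a stationary renewal train of rate $r$,

$$\mathbb E\sum_{s\in N}\Psi(s,N-s)=r\int\mathbb E[\Psi(s,N^0)]\,\mathrm ds,\tag{15}$$

for nonnegative or absolutely integrable sums. Here $N^0$ has a spike at 0 and independent ISIs of density $m$ on both sides (Daley & Vere-Jones, 2008, chapter 13). Inside such a sum, the label created at $s$ may thus be treated as independent of $s$ and of all later spikes.

**Martingale inequality.** Let $M_1,\dots,M_n$ be martingale differences in a separable Hilbert space, with norms at most $B$. Then

$$P\Big(\max_{k\le n}\|M_1+\dots+M_k\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2nB^2}\Big)\tag{16}$$

(Pinelis, 1994, theorem 3.5).

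**Contraction.** Let $G(x,z)$ be a kernel bounded between positive constants, with $\log\frac{G(x,z)G(x',z')}{G(x',z)G(x,z')}\le\Delta$ throughout. Then $q\mapsto\int G(x,\cdot)q(x)\,\mathrm dx$ contracts $\delta$ by the factor $\tanh(\Delta/4)$ (Birkhoff, 1957).

### 4.2 Derivation of the Exact Conditions

*Proof of proposition 2.1.* Write $\nu(T):=\mathbb E[n(T)]$, which tends to infinity. Only finitely many spikes occur before all labels exist, so these spikes do not affect any limit.

**Sufficiency in (a).** First let $|f|\le1$, and fix a train $i$. Let $f_i(x_i)$ be the integral of $f$ over the other coordinates against their densities, and put $h:=f-f_i$. The strong law for the ISIs of train $i$, together with relative stability, gives

$$\frac1{U_i(T)}\sum_{t\in N_i\cap(0,T]}f_i(L_i(t))\to\mathbb E[f]$$

in probability. We show that $S_h^i(T)/U_i(T)\to0$ in mean square.

Condition on train $i$, and take two of its spikes $s<t\le T$. Let $G$ be the event that $N_j(s)\ge1$ and $N_j(t)\ge N_j(s)+2$ for all $j\ne i$. By lemma 4.1(b), the joint law of the other labels at $s$ and $t$, restricted to $G$, is dominated by the product of their ISI laws. The missing mass is $P(G^c)$. Under the product law, $h(L(s))h(L(t))$ has mean zero. Since $|h|\le2$,

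$$\big|\mathbb E[h(L(s))h(L(t))\mid N_i]\big|\le8P(G^c).$$

Fix $\varepsilon\in(0,1)$, and suppose that $s\ge\varepsilon T$ and $t-s\ge\varepsilon T$. If $G$ fails, some other train has an ISI of length at least $\varepsilon T/2$ that begins in $[0,T]$. By equations 14 and 3,

$$P(G^c)\le\sum_{j\neq i}U_j(T)\bar F_j(\varepsilon T/2)\le\sum_{j\ne i}\frac{2T\bar F_j(\varepsilon T/2)}{\ell_j(\varepsilon T/2)}\to0.$$

The expected number of ordered pairs of spikes of train $i$ in $(0,T]$ is at most $2U_i(T)^2$. The pairs just considered therefore contribute $o(U_i(T)^2)$ to the second moment.

The remaining ordered pairs, including the diagonal, have expected number at most $4U_i(T)U_i(\varepsilon T)\sim4\varepsilon U_i(T)^2$. Each contributes at most 4. Hence $\limsup_T\mathbb E[S_h^i(T)^2]/U_i(T)^2\le16\varepsilon$, and $\varepsilon$ is arbitrary. Since $\mathbb E[N_i(T)]=U_i(T)-1$, summing over $i$ proves equation 2 for bounded $f$.

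For integrable $f$, lemma 4.1(a) gives

$$\mathbb E[S^i_{|f|}(T)]\le\sum_{k\ge1}\mathbb E\big[1\{t_{k-1}\le T\}\,|f|_i(\xi_k)\big]=U_i(T)\,\mathbb E|f|,$$

where $t_k$ and $\xi_k$ belong to train $i$. Applying this to the difference between $f$ and a bounded truncation extends the result to $f$.

**Necessity in (a).** Taking $f=1$ shows that $n(T)/\nu(T)\to1$ in probability. Let $k_j$ be an integer median of $N_j(T)$, and let $k:=\sum_jk_j$. Two consecutive groups of $k_j$ ISIs are independent, so $P(N_j(2T)\ge2k_j)\ge1/4$. By independence of the trains,

$$P(n(T)\le k)\ge2^{-d},\qquad P(n(2T)\ge2k)\ge4^{-d}.$$

It follows that $k\ge(1-o(1))\nu(T)$ and $2k\le(1+o(1))\nu(2T)$. Hence $\limsup_T\nu(T)/\nu(2T)\le1/2$.

Fix $j$ and a set $B$ with $P(X_j\in B)=1/2$. For both $f=1\{x_j\in B\}$ and $f=1\{x_j\notin B\}$, equation 2 now gives

$$\frac{S_f(2T)-S_f(T)}{\nu(2T)}\ge\frac14-o(1),\tag{17}$$

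where the error tends to zero in probability. If train $j$ is silent in $(T,2T]$, its label does not change, and one of the two increments is zero. The probability of such a silence must therefore tend to zero. The events $\{t_k\le T,\ \xi_{k+1}>2T\}$ for train $j$ are disjoint, and each implies silence. Their total probability is

$$U_j(T)\bar F_j(2T)\ge\frac{T\bar F_j(2T)}{\ell_j(2T)}.$$

This proves condition 3.

**Sufficiency in (b).** We may assume $f\ge0$. For stationary trains, the increments $S_f(k+1)-S_f(k)$ form a stationary sequence. They are integrable by the mean formula of proposition 2.2, whose proof does not use the present result. The ergodic theorem and monotonicity show that $S_f(T)/T$ converges almost surely.

Coupling each train transfers this convergence to the cold start. Finite means imply $\nu(T)/T\to r$ and condition 3, so part (a) identifies the limit.

**Necessity in (b).** The error in equation 17 now tends to zero almost surely. Thus train $j$ fires in $(T,2T]$ for all large $T$, and so $\xi_{k+1}\le t_k$ for all large $k$. That this forces a finite mean goes back to Kesten (1970) and Erickson (1973). We include the argument.

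By the conditional Borel-Cantelli lemma, $Z:=\sum_{k\ge0}\bar F(t_k)$ is almost surely finite. For $l\ge k$ we have $\bar F(t_l)\le\bar F(t_l-t_k)$, so the partial sums satisfy $\mathbb E[Z_n^2]\le2\mathbb E[Z_n]^2$. The Paley-Zygmund inequality gives $P(Z_n\ge\mathbb E[Z_n]/2)\ge1/8$ for all $n$. Consequently

$$\infty>\mathbb E[Z]=\mathbb E[U(X)]\ge\mathbb E[X/\ell(X)].$$

Both $\ell(x)$ and $x/\ell(x)$ are nondecreasing. Hence the variables $(X\wedge T)/\ell(T)$, which have mean 1, are dominated by $X/\ell(X)$. If $\mathbb E[X]$ were infinite, they would tend to zero, contradicting dominated convergence. □

**Lemma 4.1.** *For a cold-start train with ISI density $m$ and for $0<s<t$:*

*(a) $P(N(t)\ge1,\ L(t)\in\mathrm dx)=1\{x\le t\}\,m(x)\,\mathrm dx$.*

*(b) $P(N(s)\ge1,\ N(t)\ge N(s)+2,\ L(s)\in\mathrm dx,\ L(t)\in\mathrm dy)\le m(x)m(y)\,\mathrm dx\,\mathrm dy$.*

*Proof.* We use a familiar exchangeability argument. The event $\{N(t)=k\}$ is invariant under permutations of $\xi_1,\dots,\xi_k$. On it, the label $\xi_k$ thus has the same law as $\xi_1$. Summing over $k\ge1$ gives (a).

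For $k\ge1$ and $l\ge k+2$, the event $\{N(s)=k,\ N(t)=l\}$ is invariant under permutations of $\xi_1,\dots,\xi_k$ and of $\xi_{k+2},\dots,\xi_l$. We may therefore replace $(\xi_k,\xi_l)$ by $(\xi_1,\xi_{k+2})$. The union over $l$ is contained in $\{N(s)=k\}$, and $\xi_{k+2}$ is independent of this event and $\xi_1$ jointly. Summing over $k$ gives (b). □

### 4.3 Derivation of the Finite-Window Bounds

*Proof of proposition 2.2.* We omit the argument $W$. Given train $i$, the other labels at any of its spikes are independent with densities $m_j$, by lemma 4.2. Equation 15 then gives $\mathbb E[S_f^i]=r_iW\,\mathbb E[f]$, which proves the mean formula.

**Upper bound.** Put $\gamma:=\rho/(1-\rho)^2$ and $g:=f-\mathbb E[f]$, and fix $i$. Take the Hoeffding decomposition in the other coordinates,

$$g(x)=\sum_{A\subseteq\{1,\dots,d\}\setminus\{i\}}g_A(x_i,x_A).$$

Here $g_A$ has mean zero in each coordinate $j\in A$, and $\sum_A\mathbb E[g_A^2]=\mathrm{Var}[f]$.

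By lemma 4.2, between times $s$ and $t$ the label $j$ is in law either retained, with probability $\pi_j(|t-s|)$, or independently redrawn. For spikes $s,t$ of train $i$ it follows that

$$\mathbb E[g(L(s))g(L(t))\mid N_i]=\sum_A\big\langle g_A(L_i(s),\cdot),g_A(L_i(t),\cdot)\big\rangle\prod_{j\in A}\pi_j(|t-s|),\tag{18}$$

with inner products taken under the ISI laws. We sum over all such pairs in the window and take expectations.

For $A\ne\emptyset$, choose $j\in A$ and let $v(x):=\|g_A(x,\cdot)\|^2$. The inner product is at most $(v(L_i(s))+v(L_i(t)))/2$ in absolute value. By symmetry, the contribution of $A$ is at most

$$\mathbb E\sum_{s,t}v(L_i(s))\,\pi_j(|t-s|)\le2r_iW\,\mathbb E[g_A^2]\int_{[0,W]}\pi_j(u)\,U_i(\mathrm du).\tag{19}$$

To obtain this inequality, apply equation 15 at $s$ and use the nonincreasing weight $\pi_j(u)1\{u\le W\}$. The spikes $t\ge s$ form a renewal sequence independent of $L_i(s)$. For the spikes $t<s$, subtract $L_i(s)$ from their distances to $s$. This can only increase their weights, and it leaves another renewal sequence independent of $L_i(s)$. By lemma 4.3, expression 19 is at most $4\gamma(r_iW)^2\mathbb E[g_A^2]$.

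For $A=\emptyset$, the same estimate with $\pi_j$ replaced by 1 shows absolute integrability. Since $\mathbb E[g_\emptyset]=0$, equation 15 at the earlier spike makes the off-diagonal terms vanish. The diagonal contributes $r_iW\,\mathbb E[g_\emptyset^2]$, which is at most $\gamma(r_iW)^2\mathbb E[g_\emptyset^2]$ by lemma 4.3.

Altogether, $\mathbb E[(S_g^i)^2]\le4\gamma(r_iW)^2\mathrm{Var}[f]$. Now

$$S_f-rW\,\mathbb E[f]=\sum_i\Big(S_g^i+\mathbb E[f]\,\big(N_i(W)-r_iW\big)\Big).$$

Minkowski's inequality and lemma 4.3 give

$$\mathrm{Var}[S_f]^{1/2}\le rW\sqrt\gamma\,\Big(2\,\mathrm{Var}[f]^{1/2}+\sqrt3\,|\mathbb E[f]|\Big)\le rW\sqrt{7\gamma\,\mathbb E[f^2]}.$$

This is equation 5.

**Lower bound.** Choose $j$ with $\rho_j=\rho$. Let $g$ now be a function of $x_j$ with values $\pm1$ and mean zero. For each spike $s$ of train $j$, with successor $s^+$, put $I_s:=[s,s^+)\cap(0,W]$. Let $w_s$ be the number of spikes of all trains in $I_s$. Then

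$$S_g=\sum_{s\in N_j}g(L_j(s))\,w_s.$$

The weight $w_s$ depends only on $s$, on later spikes of train $j$, and on the other trains. Equation 15 therefore removes the cross terms in $\mathbb E[S_g^2]$. Applying Jensen's inequality to the counts of the other trains, we obtain

$$\mathrm{Var}[S_g]=\mathbb E\sum_sw_s^2\ge r_jW+(r-r_j)^2\,\mathbb E\sum_s|I_s|^2.$$

Two times lie in the same $I_s$ exactly when no spike of train $j$ separates them. By lemma 4.2,

$$\mathbb E\sum_s|I_s|^2=2\int_0^W(W-u)\,\pi_j(u)\,\mathrm du=r_j\,\mathbb E[\psi(X_j)],$$

where $\psi(x)=Wx^2-x^3/3$ for $x\le W$ and $\psi(x)=W^2x-W^3/3$ otherwise. In both cases $\psi(x)\ge\frac23Wx(x\wedge W)$. The last display is thus at least $\frac23\rho W^2$.

By independence, $\mathrm{Var}[S_1]\ge\mathrm{Var}[N_j(W)]$. Lemma 4.4 and the Cauchy-Schwarz inequality now give

$$\mathrm{Var}[S_1]+\mathrm{Var}[S_g]\ge\rho W^2\Big(\frac{r_j^2}5+\frac{2(r-r_j)^2}3\Big)\ge\frac2{13}\,\rho\,(rW)^2.$$

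For the indicators $f_\pm:=(1\pm g)/2$, the variances of $S_{f_+}$ and $S_{f_-}$ add up to half the left side. One of them is therefore at least $\rho(rW)^2/26$. Since $\mathbb E[f_\pm^2]=1/2$, equation 6 follows. □

**Lemma 4.2.** *For a stationary train of rate $r$, the probability of no spike in an interval of length $u$ is $\pi(u):=r\,\mathbb E[(X-u)^+]$. For $s\le t$, the law of $(L(s),L(t))$ is the mixture of the laws of $(X,X)$ and $(X,X')$ with weights $\pi(t-s)$ and $1-\pi(t-s)$. Here $X'$ is an independent copy of $X$.*

*Proof.* Apply equation 15 to the last spike at or before $s$. This gives $\pi(u)=r\int_0^\infty\bar F(u+v)\,\mathrm dv$. It also shows that $L(s)$ has density $m$ and is independent of the times of that spike and all later ones.

These times determine the event $E$ of no spike in $(s,t]$, and on $E^c$ they determine $L(t)$. Given $E$, we thus have $L(t)=L(s)$ with density $m$. Given $E^c$, the label $L(s)$ has density $m$ and is independent of $L(t)$. Finally, $L(t)$ has density $m$ both unconditionally and given $E$, so it has density $m$ given $E^c$. □

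**Lemma 4.3.** *If $\rho<1$ and $\gamma=\rho/(1-\rho)^2$, then for all $i,j$,*

$$1\le\gamma r_iW,\qquad\int_{[0,W]}\pi_j\,\mathrm dU_i\le2\gamma r_iW,\qquad\mathrm{Var}[N_i(W)]\le3\gamma(r_iW)^2.$$

*Proof.* By equation 4, the variable $\tilde X:=X_i\wedge W$ satisfies $\mathbb E[\tilde X]\ge(1-\rho)/r_i$ and $\mathbb E[\tilde X^2]\le\rho W/r_i$. Shortening ISIs can only increase the renewal function. Lorden's bound for $\tilde X$ therefore gives

$$U_i(u)\le\frac{r_iu}{1-\rho}+\gamma r_iW.\tag{20}$$

Setting $u=0$ proves the first claim.

Let $R$ be the waiting time from 0 to the next spike of train $j$. Then $P(R>u)=\pi_j(u)$, and $\mathbb E[R\wedge W]=\int_0^W\pi_j(u)\,\mathrm du\le\rho W$. The integral in the second claim is at most $\mathbb E[U_i(R\wedge W)]$, so that claim follows from equation 20.

Finally, equations 15 and 20 give

$$\mathbb E[N_i(W)^2]=r_i\int_0^W(2U_i(u)-1)\,\mathrm du\le(r_iW)^2\Big(\frac1{1-\rho}+2\gamma\Big).$$

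Subtracting $(r_iW)^2$ proves the third claim. □

**Lemma 4.4.** *For a single stationary train with rate $r$ and parameter $\rho$,*

$$\mathrm{Var}[N(W)]+rW\ge\rho\,(rW)^2/5.$$

*Proof.* Define

$$V(x):=\int_0^{(W-x)^+}U(u)\,\mathrm du,\qquad H:=\sum_{t\in N\cap(0,W]}\big(V(L(t))-\mathbb E[V(X)]\big).$$

By equation 15, $\mathbb E[H]=0$ and $\mathbb E[H^2]=rW\,\mathrm{Var}[V(X)]$.

Consider a spike at $t$ with label $x$. The expected number of spikes in $(0,t)$ is $U(t-x)$ if $x<t$, and zero otherwise. Its integral over $t\in(0,W]$ is $V(x)$. The number of spikes in $[t,W]$ is independent of $x$. Hence $\mathbb E[H\,N(W)]=r\,\mathrm{Var}[V(X)]$, and the Cauchy-Schwarz inequality gives

$$\mathrm{Var}[N(W)]\ge\frac rW\,\mathrm{Var}[V(X)].$$

Put $\tilde X:=X\wedge W$ and $\phi(x):=\int_{(W-x)^+}^Wu\,\mathrm du$. Then $W\tilde X/2\le\phi(X)\le W\tilde X$. Since $U(u)\ge ru$, we have $|V(x)-V(x')|\ge r|\phi(x)-\phi(x')|$ for all $x,x'$. Therefore

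$$\mathrm{Var}[V(X)]\ge r^2\,\mathrm{Var}[\phi(X)]\ge r^2W^2\Big(\frac{\mathbb E[\tilde X^2]}4-\frac1{r^2}\Big).$$

Combining the last two displays gives

$$4\big(\mathrm{Var}[N(W)]+rW\big)\ge(rW)^2\,\frac{r\,\mathbb E[\tilde X^2]}W.$$

The event of an empty window gives $\mathrm{Var}[N(W)]\ge(rW)^2\pi(W)$. Add these two inequalities and use the identity $\rho=r\,\mathbb E[\tilde X^2]/W+\pi(W)$. □

### 4.4 Derivation of the Network Bounds

In this section $C$ and $c$ may change from line to line. They depend only on $a,b,d,\kappa,\Lambda$.

*Proof of proposition 2.3.* We first deduce (b) from (a), and then prove (a).

**Part (b).** Integrate $f_e$ against arbitrary densities in all inputs except $j$. The resulting kernel satisfies

$$\frac{G(x,z)}{G(x',z)}\le\sup_y\frac{f_e(x,y,z)}{f_e(x',y,z)},$$

so its logarithmic cross ratios are at most $\Delta_{ej}$. Changing one input at a time and applying Birkhoff's theorem gives

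$$\delta(\Phi_e[q],\Phi_e[q'])\le\sum_j\Gamma_{ej}\,\delta(q_j,q_j')\tag{21}$$

whenever $q$ and $q'$ agree on the leaves.

If positive functions are each within distance $\varepsilon$ of $m_e$, then so is their sum. To see this, add inequalities of the form $\lambda m_e\le q\le\exp(\varepsilon)\lambda m_e$. Since $m_e\propto\Phi_e[m]$, we obtain for $t'\ge W$

$$\delta(p_e(\cdot,t'),m_e)\le\eta_e(t')+\sum_j\Gamma_{ej}\sup_{t'-W\le u\le t'}\delta(p_j(\cdot,u),m_j).$$

Let $\epsilon_e^{(k)}$ and $\eta_e^{(k)}$ be the suprema of $\delta(p_e(\cdot,u),m_e)$ and $\eta_e(u)$ over $u\in[t-kW,t]$. For $k<K$ we have $\epsilon^{(k)}\le\eta^{(k)}+\Gamma\epsilon^{(k+1)}$ componentwise. Iteration yields

$$\epsilon^{(0)}\le\sum_{k<K}\Gamma^k\eta^{(k)}+\Gamma^K\epsilon^{(K)}.$$

Assumption 7 gives $\epsilon_e^{(K)}\le2\log(1/\kappa)$. Integrating equation 11 and summing over at most $k+1$ intervals of length $W$ gives $\mathbb E[(\eta_e^{(k)})^2]\le C(k+1)/W$. Minkowski's inequality now proves equation 12.

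**Part (a).** Every message lies between $\kappa/|D|$ and $1/(\kappa|D|)$ on $D$. The window of a processor with inputs contains at least $\lfloor W/b\rfloor\ge W/(2b)$ spikes. Between times $s$ and $u$, at most $2d(1+|u-s|/a)$ spikes enter or leave it. On every trajectory, therefore,

$$\|p_j(\cdot,u)-p_j(\cdot,s)\|_\infty\le\frac{C(1+|u-s|)}W\qquad(s,u\ge0).\tag{22}$$

The same bound holds for $\Phi_e[p(\cdot,u)]-\Phi_e[p(\cdot,s)]$.

Let $\mathcal G_s$ be generated by all spikes of the network up to time $s$ and by the thresholds drawn at those spikes. For $k\ge0$ put $s_k:=kb$ and $J_k:=(s_k+2b,s_k+3b]$. Define the random function

$$Y_k:=\sum_{i\in I(e)}\ \sum_{u\in N_i\cap J_k}\Big(f_e(L(u^+),\cdot)-\Phi_e[p(\cdot,s_k)]\Big),\tag{23}$$

where $u^+$ is the successor of $u$ in train $i$. Each function spike is thus assigned to the block in which its ISI begins. Lemma 4.5 below shows that

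$$\big\|\mathbb E[Y_k\mid\mathcal G_{s_k}]\big\|_\infty\le C/W.\tag{24}$$

The sum 23 has at most $d(1+b/a)$ terms. Each is bounded by 1 and is $2\Lambda$-Lipschitz in $z$. Hence $M_k:=Y_k-\mathbb E[Y_k\mid\mathcal G_{s_k}]$ has norm at most $C$ in the Sobolev space $H^1(D)$. This is a separable Hilbert space in which $\|\cdot\|_\infty\le C\|\cdot\|_{H^1}$. Since $Y_k$ is $\mathcal G_{s_{k+4}}$-measurable, the $M_k$ are martingale differences along each residue class of $k$ modulo 4.

For $t'\in[t,t+W]$ put

$$R(t'):=S_e(\cdot,t')-\sum_{u\in\mathcal A_e(t')}\Phi_e[p(\cdot,u)].$$

We claim that

$$\Big\|R(t')-\sum_{k:\,J_k\subseteq(t'-W,t']}M_k\Big\|_\infty\le C.$$

Indeed, the spikes counted in these blocks differ from $\mathcal A_e(t')$ only in a bounded number of spikes near the ends of the window. There are at most $W/b$ blocks. In each, replacing $\Phi_e[p(\cdot,u^+)]$ by $\Phi_e[p(\cdot,s_k)]$ costs at most $C/W$ by equation 22. Replacing $Y_k$ by $M_k$ costs at most $C/W$ by equation 24.

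As $t'$ varies, the indices $k$ stay within one range of at most $2W/b$ consecutive integers. Each sum of the $M_k$ above is a difference of two partial sums over that range. Applying equation 16 to the four residue classes gives

$$P\Big(\sup_{t\le t'\le t+W}\|R(t')\|_\infty>C+x\Big)\le8\exp(-cx^2/W).$$

Both functions whose difference defines $R(t')$ are at least $\kappa W/(2b)$. Hence $\eta_e(t')\le4b\|R(t')\|_\infty/(\kappa W)$. Equation 11 follows, because $((y-C)^+)^2\ge y^2/2-C^2$ for $y\ge0$ and $W\ge b$. □

It remains to prove the estimate of the conditional mean.

**Lemma 4.5.** *Equation 24 holds almost surely for every $k\ge0$.*

*Proof.* Write $s:=s_k$ and $q_j:=p_j(\cdot,s)$. For each $j\in I(e)$, construct a *frozen* train. It uses the same thresholds as train $j$, but the message $p_j(\cdot,u\wedge s)$ in place of $p_j(\cdot,u)$. The two trains agree up to time $s$. Let $u_{j,1}<u_{j,2}<\dots$ be the true spikes after $s$, and let $u'_{j,1}<u'_{j,2}<\dots$ be the frozen ones. Define $Y'$ by equation 23 using the frozen trains.

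The event that each processor has drawn a specified number of thresholds by time $s$ depends only on those thresholds. Given $\mathcal G_s$, the undrawn thresholds are thus still independent and uniform. So, given $\mathcal G_s$, the frozen trains are independent renewal trains with densities $q_j$, started at the known times $u'_{j,1}\in(s,s+b]$. All probabilities below are conditional on $\mathcal G_s$.

**The frozen sum has mean zero.** Condition also on frozen train $i$. Any of its ISIs that begins in $J_k$ ends after time $s+2b$, and $s+2b\ge u'_{j,1}+b$ for every $j$. Since $q_j$ is supported on $[a,b]$, lemma 4.1(a) shows that the other frozen labels at that moment have exactly the densities $q_j$. They are also independent.

The corresponding term of $Y'$ thus has conditional mean $g_i(\xi)$. Here $\xi$ is the length of that ISI, and $g_i$ is a function with $\int g_i(x)q_i(x)\,\mathrm dx=0$. Whether the ISI begins in $J_k$ is independent of its length. Summing over ISIs and trains gives $\mathbb E[Y'\mid\mathcal G_s]=0$.

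**True and frozen spike times are close.** Let $l_0:=\lceil4b/a\rceil+1$. In both systems, spike $l_0$ of each train occurs after $s+4b$ and no later than $s+l_0b$.

Consider the true and the frozen ISI ending at spike $l\le l_0$ of train $j$. Let $v$ and $v'$ be their starting times, so that $v=v'$ if $l=1$. The two ISIs are the first values of $z$ at which

$$Q(z):=\int_a^zp_j(y,v+y)\,\mathrm dy\qquad\text{and}\qquad Q'(z):=\int_a^zp_j\big(y,(v'+y)\wedge s\big)\,\mathrm dy$$

reach a common threshold, capped at $b$. By equation 22, $\|Q-Q'\|_\infty\le C/W$. Both functions have slope at least $\kappa/|D|$, so the capped hitting times differ by at most $C/W$. Adding these differences shows that, on every trajectory,

$$|u_{j,l}-u'_{j,l}|\le\beta:=C/W\qquad(l\le l_0).$$

This argument uses no independence among the true trains, so it allows arbitrary feedback.

**The two sums are close in mean.** Let $E$ be the event that some $u'_{j,l}$ with $2\le l\le l_0$ lies within $2\beta$ of an endpoint of $J_k$, or within $2\beta$ of a spike $u'_{i,l'}$ with $i\ne j$ and $l'\le l_0$. Each such $u'_{j,l}$ has density at most $1/(\kappa|D|)$ and is independent of the other frozen trains. A union bound gives $P(E\mid\mathcal G_s)\le C/W$.

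Outside $E$, the same ISIs begin in $J_k$ in both systems. Their endpoints also have the same order relative to the spikes of the other trains. The labels in corresponding terms of $Y_k$ and $Y'$ therefore come from corresponding ISIs and differ by at most $2\beta$. The Lipschitz assumption gives $\|Y_k-Y'\|_\infty\le C/W$ outside $E$.

On $E$ we have $\|Y_k-Y'\|_\infty\le C$. Hence $\mathbb E[\|Y_k-Y'\|_\infty\mid\mathcal G_s]\le C/W$. Together with $\mathbb E[Y'\mid\mathcal G_s]=0$, this proves equation 24. □
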